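# Containment without a witness: a simpler proof for conformal inverse reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal calibration in inverse reinforcement learning (IRL) yields a ball of radius $q_\gamma$ that, with probability at least $\gamma$, meets the cone of rewards explaining a new demonstrator. A recent theorem enlarges the radius to $\min\{2,2q_\gamma+\eta\}$. With probability at least $\gamma$, the larger ball contains the demonstrator's normalized reward, and a robust policy does no worse under that reward than a reference. The theorem assumes i.i.d. optimal demonstrators in a known tabular MDP, rewards and a point estimate of nonzero value span, and normalized cones of width at most $\eta$. We give a simpler, self-contained proof of the full statement. The original extracts a nearest reward from a linear program, splits into cases to ensure that it can be normalized, and bounds the cost of normalizing it. Ours fixes two policies and adds two scalar inequalities. Under the same assumptions, these inequalities also give the smallest containment radius that depends only on $q_\gamma$ and $\eta$ and is valid for every MDP and point estimate.

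## 1 Introduction

An optimal policy reveals a cone of possible rewards, while a guarantee for the demonstrator concerns one particular member of that cone. The manuscript we cite as [Anon] passes from the cone to that member. Its Theorem 1 turns a conformal quantile $q_\gamma$ and a cone-width bound $\eta$ into a confidence set for the latent reward, and then into a safe policy. This paper reproves that theorem without using any of the manuscript's propositions. Table 1 compares the two arguments.

**Table 1:** Steps of the proof in [Anon, Appendices C.5–C.6] and their counterparts here. The bold rows are the change of argument.

| Step in [Anon] | Counterpart here | Status |
|---|---|---|
| Uniform rank after random tie-breaking | count of the scores up to an order statistic | standard |
| **Witness from LP attainment on a polyhedral cone** | **none** | **removed** |
| **Cases $q_\gamma<1$ and $q_\gamma\ge1$; witness shown to be nonnull** | **none** | **removed** |
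| **Witness normalized; distances chained through both versions of it** | **one Lipschitz function evaluated at the center** | **replaced (§4.1)** |
| Feasibility of the reference | the same | inherited |

**One policy comparison is enough.** The distance between two rewards is their largest disagreement about the value gap between two policies. We therefore fix the two policies, and let $m$ be the least gap assigned by a normalized reward in the cone. The latent reward assigns a gap of at most $m+\eta$. The point estimate, at distance $s$ from the cone, assigns a gap of at least $m-2s$. Subtracting gives $2s+\eta$. The number $m$ does the work of the witness, and it is defined whatever the size of $s$.

**The two inequalities also determine the best radius.** All these gaps lie in $[-1,1]$. Using that fact improves $2q+\eta$ to
$$\eta+\max\{(2-\eta)q,\ 2q/(1+q)\}\qquad(0\le q\le1).$$
Once capped at 2, this value is attained in a five-state MDP (§5).

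The original proof is already short, and what we save is its auxiliary construction and case analysis. The new proof is complete by the end of §4.2. The sharper radius is a by-product on which it does not depend.

## 2 Related work

The theorem, its assumptions and the span score are due to [Anon], whose proof is the only earlier one we know. The pointwise inequality in our Proposition 1 also appears there (§4.3), proved by normalizing a witness. That work builds on conformal inverse optimization [Lin et al., 2024], which establishes intersection coverage and uses a Euclidean version of the width assumption, and on the feasible-reward cone of Ng and Russell [2000]. Cauchois et al. [2022] study the same distinction between meeting a set of candidates and containing the true one. Our counting step is the usual conformal argument [Vovk et al., 2005], essentially in the form given by Tibshirani et al. [2019, Lemma 1]. Obtaining safety by maximizing the worst-case gain over a baseline is the approach of Petrik et al. [2016].

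The geometry has classical sources as well. The normalization step in [Anon] is an instance of the inequality
$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\max\{\|x\|,\|y\|\}}$$
for nonzero vectors in a normed space [Massera and Schäffer, 1958], which we do not use. Our auxiliary function combines a linear functional with a multiple of a seminorm. Functions of this form define the cones of Bishop and Phelps [1963] and are a standard tool for separating cones [Kasimbeyli, 2010; Günther et al., 2022]. Our contribution is to apply one to this theorem and to read off the optimal radius.

## 3 Setup

Fix a known finite MDP with transition kernel $P$, initial distribution $\rho_0$, discount $\beta\in[0,1)$ and rewards $\phi(x,a)^\top\theta$, where $\theta\in\mathbb R^d$. Let $\mathcal M(P)$ be its polytope of normalized discounted occupancy measures. The value of $\mu\in\mathcal M(P)$ is
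$$V_\theta(\mu)=\frac1{1-\beta}\sum_{x,a}\mu(x,a)\,\phi(x,a)^\top\theta .$$
A *comparison* is a linear function $\Delta(\theta)=V_\theta(\mu)-V_\theta(\nu)$ with $\mu,\nu\in\mathcal M(P)$. The *span* of a reward, written $\|\theta\|_D$ in [Anon], is
$$\|\theta\|:=\max_\mu V_\theta(\mu)-\min_\mu V_\theta(\mu)=\max_\Delta\Delta(\theta)=\max_\Delta|\Delta(\theta)|. \tag{1}$$
The last expression shows that it is a seminorm. Call $\theta$ *null* if $\|\theta\|=0$, and otherwise put $\theta^\circ=\theta/\|\theta\|$.

For a deterministic policy $\pi$ with action values $Q^\pi_\theta$, define
$$K(\pi)=\{\theta: Q^\pi_\theta(x,a)\le Q^\pi_\theta(x,\pi(x))\ \ \forall x,a\},\qquad F^\circ(\pi)=\{\theta\in K(\pi):\|\theta\|=1\}.$$
Action values scale with the reward, so $K(\pi)$ is closed under nonnegative scaling. The *width* of $F^\circ(\pi)$ is $\sup_{u,v\in F^\circ(\pi)}\|u-v\|$.

Demonstrator $k$ has a latent reward $\hat\theta_k$ and an observed optimal policy $\pi_k$, so $\hat\theta_k\in K(\pi_k)$. Demonstrators $1,\dots,n$ form the calibration split, and demonstrator $n+1$ is new.

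**Assumption 1 (Sampling).** The pairs $(\hat\theta_k,\pi_k)$, $1\le k\le n+1$, are i.i.d., and all refer to the same MDP.

**Assumption 2 (Width).** For a known $\eta\in[0,2]$, almost surely $\hat\theta_{n+1}$ is nonnull and $F^\circ(\pi_{n+1})$ has width at most $\eta$.

A nonnull point estimate $\bar\theta$ is fitted on an independent training split, on which we condition throughout. The center, score and ball are
$$c=\bar\theta^\circ,\qquad s(\pi)=\inf_{\theta\in K(\pi)}\|\theta-c\|,\qquad B_r=\{\theta:\|\theta-c\|\le r\}.$$
Write $s_k=s(\pi_k)$. For $\gamma\in(0,1]$, put $\tau=\lceil\gamma(n+1)\rceil$ and let $q_\gamma$ be the $\tau$-th smallest of $s_1,\dots,s_n,+\infty$. We write infima where [Anon] writes minima, since attainment will play no role.

## 4 Comparing two policies at a time

### 4.1 Two scalar inequalities

**Proposition 1 (Pointwise containment).** *If $F^\circ(\pi)$ has width at most $\eta$, then every $u\in F^\circ(\pi)$ satisfies $\|u-c\|\le\min\{2,\,2s(\pi)+\eta\}$.*

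*Proof.* Fix a comparison $\Delta$ and let $m=\inf_{v\in F^\circ(\pi)}\Delta(v)$. By (1), $|m|\le1$ and
$$\Delta(u)-m=\sup_{v\in F^\circ(\pi)}\Delta(u-v)\le\eta. \tag{2}$$
The function $g(\theta)=m\|\theta\|-\Delta(\theta)$ is nonpositive on $F^\circ(\pi)$ and zero on null rewards, so by homogeneity it is nonpositive on $K(\pi)$. Its two terms are Lipschitz for $\|\cdot\|$ with constants $|m|$ and $1$. Since $c$ is at distance $s(\pi)$ from $K(\pi)$,
$$m-\Delta(c)=g(c)\le(1+|m|)\,s(\pi)\le2s(\pi). \tag{3}$$
Adding (2) and (3) and maximizing over $\Delta$ gives $\|u-c\|\le2s(\pi)+\eta$. Also $\|u-c\|\le\|u\|+\|c\|=2$. ∎

### 4.2 From the pointwise bound to the guarantee

**Theorem 1 (Containment and safe prescription; [Anon, Theorem 1]).** *Suppose Assumptions 1 and 2 hold, and put $R=\min\{2,2q_\gamma+\eta\}$. Given a reference $\mu_{\rm ref}\in\mathcal M(P)$, let $\mu_R$ maximize*
$$J(\mu)=\inf_{\theta\in B_R}\big[V_\theta(\mu)-V_\theta(\mu_{\rm ref})\big]$$
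*over $\mathcal M(P)$. Then*
$$\Pr\big[\hat\theta_{n+1}^\circ\in B_R\big]\ge\gamma\qquad\text{and}\qquad\Pr\big[V_{\hat\theta_{n+1}}(\mu_R)\ge V_{\hat\theta_{n+1}}(\mu_{\rm ref})\big]\ge\gamma .$$

*Proof.* Let $T$ be the $\tau$-th smallest of $s_1,\dots,s_{n+1}$. The $n+1$ events $\{s_k\le T\}$ are equally likely by symmetry, and at least $\tau$ of them always occur. Hence $\Pr[s_{n+1}\le T]\ge\tau/(n+1)\ge\gamma$. Raising $s_{n+1}$ to $+\infty$ turns $T$ into $q_\gamma$, so $T\le q_\gamma$. Proposition 1 therefore places $u=\hat\theta^\circ_{n+1}$ in $B_R$ with probability at least $\gamma$. Whenever $u\in B_R$,
$$V_u(\mu_R)-V_u(\mu_{\rm ref})\ge J(\mu_R)\ge J(\mu_{\rm ref})=0 .$$
Multiplying by $\|\hat\theta_{n+1}\|$ gives the second claim. ∎

### 4.3 A smaller radius

The factor 2 in (3) is needed only when $|m|=1$. At $m=1$ the left side of (2) is zero, and at $m=-1$ the left side of (3) is nonpositive. Tracking this trade-off leads to
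$$R_*(q)=\min\Big\{2,\ \eta+\max\Big\{(2-\eta)q,\ \frac{2q}{1+q}\Big\}\Big\}\quad(0\le q\le1),\qquad R_*(+\infty)=2 .$$
This covers every possible value of $q_\gamma$, because $0\in K(\pi)$ forces $s(\pi)\le1$.

**Proposition 2 (Refined radius).** *Under Assumptions 1 and 2, both conclusions of Theorem 1 hold with $R=R_*(q_\gamma)$.*

The proof is in Appendix A. The refined radius never exceeds the original one, and it is strictly smaller when $q_\gamma,\eta>0$ and $2q_\gamma+\eta\le2$.

The difference affects when the method is informative. By [Anon, Proposition 4], the robust program can certify a positive gain only at a radius below 1. For $q<1/2$, the original radius is below 1 when $\eta<1-2q$, whereas $R_*(q)<1$ when
$$\eta<\min\Big\{\frac{1-2q}{1-q},\ \frac{1-q}{1+q}\Big\}.$$
At $q=1/3$, for example, the threshold on $\eta$ rises from $1/3$ to $1/2$.

## 5 Examples

Two examples, one for each term of the maximum in $R_*$, show that the containment radius cannot be reduced further.

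**Proposition 3 (Sharpness).** *Let $q\in[0,1]$, $\eta\in[0,2]$ and $\tau\le n$. There exist an MDP, a nonnull point estimate and a population satisfying Assumptions 1 and 2 for which, almost surely, $q_\gamma=q$ and $\|\hat\theta^\circ_{n+1}-c\|=R_*(q)$. In that instance, any smaller radius has containment probability zero.*

*Proof.* Take $d=3$ and parameters $-1\le\ell\le h\le1$. The MDP has states $x_0,\dots,x_4$ and six actions, labelled $\pm e_1,\pm e_2,\pm e_3$. It starts at $x_0$, and no action changes the state.

At $x_0$, action $a$ has feature vector $(1-\beta)a/2$, so $\|\theta\|=\|\theta\|_\infty$. At $x_1,\dots,x_4$, action $e_1$ has the respective feature vectors
$$e_2-\ell e_1,\qquad he_1-e_2,\qquad e_3,\qquad -e_3,$$
and the other actions have zero features. Let $\pi$ play $e_1$ everywhere. Action values at a state differ only through immediate rewards, so
$$K(\pi)=\{t(1,y,0):t\ge0,\ \ell\le y\le h\},$$
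and $F^\circ(\pi)$ has width $h-\ell$.

Give every demonstrator the reward $u=(1,h,0)$ and the policy $\pi$, so that $q_\gamma=s(\pi)$. Both centers below have span 1 and third coordinate $q$, which implies $s(\pi)\ge q$.

**E1: a nearest reward of span $1-q$.** Choose
$$\ell=1-\eta,\qquad h=1,\qquad c=(1-q)(1,\ell,0)+q(1,-1,1).$$
The point $(1-q)(1,\ell,0)\in K(\pi)$ is at distance $q$ from $c$, so $s(\pi)=q$. The second coordinate of $u-c$ is $\eta+(2-\eta)q$, which is at most 2.

**E2: a nearest reward of span $1+q$.** Choose
$$\ell=\frac{q-1}{q+1},\qquad h=\min\{1,\ell+\eta\},\qquad c=(1,-1,q).$$
Now $(1+q)(1,\ell,0)-c=(q,q,-q)$, so again $s(\pi)=q$. The second coordinate of $u-c$ is $\min\{2,\eta+2q/(1+q)\}$.

The larger of these two coordinates equals $R_*(q)$, so one of the examples has $\|u-c\|\ge R_*(q)$. The population is deterministic, so Proposition 2 gives the reverse inequality. ∎

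**Scope of the examples.** The construction uses unreachable states, tied optimal actions and a freely chosen point estimate, all of which Theorem 1 allows. A particular MDP or estimator may admit a smaller radius. We also claim optimality only for containment, and not for dominance over the reference.

## 6 Discussion

The proof of Theorem 1 uses three structural facts: the scores are exchangeable, the span is a maximum of linear comparisons, and $K(\pi)$ is closed under scaling. Convexity, closedness and the polyhedral description of $K(\pi)$ never enter. They matter for computing the score, but the guarantee holds for any cone that is determined by the observation and contains the latent reward, provided Assumption 2 holds for it.

The width bound $\eta$ remains an input. Proposition 3 shows that $R_*$ extracts all the containment information carried by the two numbers $q_\gamma$ and $\eta$. A smaller certified ball has to use further information about the instance.

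## A Proof of Proposition 2

Keep the notation of the proof of Proposition 1, and write
$$s=s(\pi)\in[0,1],\qquad y=\Delta(u)-m,\qquad z=m-\Delta(c).$$
Then $\Delta(u-c)=y+z$. Inequalities (2) and (3) give $y\le\eta$ and $z\le(1+|m|)s$.

If $m\ge0$, then $\Delta(u)\le1$ gives $1+|m|\le2-y$. Hence
$$y+z\le y+(2-y)s\le\eta+(2-\eta)s,$$
where the last step uses $y\le\eta$ and $s\le1$.

If $m<0$, then $\Delta(c)\ge-1$ gives $1+|m|\le2-z$. Hence $z\le(2-z)s$, and so
$$y+z\le\eta+\frac{2s}{1+s}.$$

Maximizing over $\Delta$ and using $\|u-c\|\le2$ yields $\|u-c\|\le R_*(s)$. Since $R_*$ is nondecreasing, the proof of Theorem 1 applies with this bound in place of Proposition 1. ∎
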